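# One-Pass Deployment for Visibility Coverage in Unknown Polygonal Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many robotic agents are needed to cover an unknown simple polygon in one pass. Starting from a vertex, agents are placed one at a time at points already in view. They never move again, and their views are the only source of information. With $n\ge4$ vertices, a deterministic algorithm needs $n-2$ agents in the worst case. For randomized algorithms, with the environment fixed in advance, the answer is binomial. If $n$ is known and $f$ is convex and nondecreasing, then the best worst-case expectation of $f(\text{number of agents})$ is exactly $\mathbb E f(2+B)$, where $B$ counts the heads in $n-4$ fair coin tosses. Thus $n/2$ agents suffice on average, essentially as with a map. The least worst-case probability that a team of given size runs out is within a factor $e$ of the binomial tail. For environments with $h$ holes, a second algorithm uses at most $n/2+2h/3$ agents in expectation; we do not prove this bound optimal. Both algorithms are centralized and place agents only at vertices.

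## I. Introduction

A camera or relay which has been installed in an unexplored building may be difficult to recover. Its position must then be chosen before anyone knows what it will see. In this article we ask how many agents are needed to cover an unknown polygonal environment when every placement is final. Each agent must be placed in view of an earlier one, so the agents form a line-of-sight connected network. We refer to this as the *One-Pass Deployment Problem*. Equivalently, we count the stops of a single robot which senses only when stopped and must see the entire environment.

Earlier work may be grouped according to whether a map is available. With a map, $\lfloor n/3\rfloor$ guards suffice for a simple polygon with $n$ vertices [2], [3]. If the guards must be connected by line of sight, the tight bound is $\lfloor n/2\rfloor-1$ [4], [5]; see [6] for a survey.

Without a map, these connected bounds have been reached by looking first and economizing afterwards. Ashok et al. [7] place up to $n$ agents and then reduce their number to $\lfloor n/2\rfloor-1$. With $h$ holes, Augustine and Ramachandran [8] use $\lfloor (n+2h-2)/2\rfloor$ agents at vertices, or $\lfloor (n+h-2)/2\rfloor$ at arbitrary points, by exploring and revising the placement. Incremental placement was studied heuristically in [9]. Ghosh et al. [10] showed that $r+1$ scans suffice when there are $r$ reflex vertices, a bound which can be as large as $n-2$. For orthogonal environments, Meriaux et al. [11] give a deterministic bound of $n/2+h-2$ agents, and Fekete and Schmidt [12] study the combined cost of scanning and travel.

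Our starting point is the work of Obermeyer, Ganguli, and Bullo [1]. Their incremental partition algorithm is a one-pass algorithm which selects up to $n+2h-2$ vantage points by a parity rule. A second pass, from the leaves of the partition tree to its root, retains at most $\lfloor (n+2h-1)/2\rfloor$ locations. In their distributed deployment this second pass requires agents to shift position. Could a better rule for selecting vantage points make the second pass unnecessary?

We show that no deterministic rule can, but that a randomized rule can in expectation, provided the environment does not depend on the random choices. For simple polygons with known $n$, we find the exact minimax value of every convex nondecreasing function of the number of agents (Theorem IV.6). We also find the minimax probability of running out of agents, up to a factor $e$. With holes, we give an algorithm using at most $n/2+2h/3$ agents in expectation (Theorem V.3). This is below the two-pass bound of [1] when $h\ge4$, and it is always below $13n/18$. We know of no earlier one-pass bound for general polygons of the form $cn$ with $c<1$.

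Several ingredients are borrowed. Averaging over competing guard sets is the idea behind the coloring proofs [3], [5]. Our random-walk potential follows Cover's analysis of binary prediction [13], and changing sides only after a loss resembles the method of [14]. The passage from convex functions to log-concave tails is a known device; see [15].

Sec. II fixes notation and Sec. III states the problem. Sec. IV presents the first algorithm and the matching lower bound. Sec. V treats holes, and Sec. VI concludes.

## II. Notation and Preliminaries

The environment $\mathcal E$ is a closed polygonal region with $n\ge4$ vertices and $h$ holes. Its boundary consists of pairwise disjoint simple polygons. We write $xy$ for a closed segment and $xyz$ for a closed triangle. The *visibility polygon* of $p\in\mathcal E$ is $\mathcal V(p)=\{q: pq\subset\mathcal E\}$. A *scan* at $p$ returns $\mathcal V(p)$ and identifies the boundary points and vertices of $\mathcal E$ in it. The random variable $B_m$ is binomial with $m$ trials and success probability $1/2$.

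A triangulation of $\mathcal E$ by diagonals has $t=n+2h-2$ triangles [16, Lemma 5.2]. Its *dual graph* $G$, in which triangles sharing a side are adjacent, is connected and has $(3t-n)/2=t+h-1$ edges. We identify a set of triangles with the subgraph it induces. The *star* of a vertex is the set of triangles containing it. Since every vertex lies on $\partial\mathcal E$, every star is an induced path in $G$.

We need a triangulation which does not depend on where the agents have been placed. The constrained Delaunay triangulation serves [17], [18]. We include the standard argument.

**Lemma II.1 (Locally Computable Triangulation).** *Every environment can be assigned a triangulation so that the scan at any vertex determines the star of that vertex.*

*Proof.* Order the vertices lexicographically and lift the $j$th vertex $v$ to height $\|v\|^2+\varepsilon^j$. Whether a lifted vertex lies above the plane through three other, noncollinear ones is decided by the sign of a nonzero polynomial in $\varepsilon$. For small $\varepsilon>0$, this sign depends only on the coordinates of the four points.

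Choose a triangulation minimizing the integral of the piecewise linear interpolant of the heights. The interpolant has a strictly convex crease at every diagonal. Indeed, if the two incident triangles form a strictly convex quadrilateral, a concave crease could be flipped to lower the integral. Otherwise an end of the diagonal lies in the convex hull of the other three vertices, and the claim follows from strict convexity of $\|\cdot\|^2$.

Let $xyz$ belong to the triangulation, and let $xyz'\subset\mathcal E$ be another triangle on the same side of $xy$, with $z'$ a vertex. The open segment from the midpoint of $xy$ to $z'$ meets no vertex and crosses at least one diagonal. Hence the lift of $z'$ is above the plane through the lifts of $x,y,z$. This property singles out $z$. The candidates $z'$ are known from the scan at $x$, because $xyz'\subset\mathcal E$ if and only if $xyz'\subset\mathcal V(x)$. Starting from a boundary edge at $x$, we obtain the star one triangle at a time. ∎

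All triangles below belong to this triangulation.

## III. Problem Description and Assumptions

The *One-Pass Deployment Problem* is the following.

> The first agent is placed at a given vertex $p_0$ of an unknown environment $\mathcal E$. Using only earlier scans and random choices, select positions $p_j\in\mathcal V(p_0)\cup\dots\cup\mathcal V(p_{j-1})$ for further agents, and stop only when the visibility polygons cover $\mathcal E$.

The cost $C$ is the number of agents placed, including the first. Our assumptions are:

1. The environment is static and is chosen independently of the algorithm's random choices.
2. Each agent scans once, at its final position. Nothing sensed in transit is used to choose positions.
3. Scans are exact, are expressed in a common frame, and are available to a central planner.

Agents in transit can follow the sight lines between settled agents, so the network remains connected at all times. We count agents only and do not study travel time, memory, or communication.

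## IV. Handed Deployment Algorithm

Before giving pseudocode, consider a corridor of $m$ triangles, each having a boundary edge on either the left or the right. To see past a diagonal, it suffices to have an agent at one of its ends. A planner who always uses the left end pays one agent for each left boundary edge, and similarly for the right.

Choosing a hand by one coin toss therefore costs about $m/2$ on average, but it may cost $m$ with probability $1/2$. Tossing a new coin for every agent costs about $2m/3$ when the boundary edges alternate. Our algorithm lies between these extremes: it changes hands with a carefully chosen probability, and only when it must place an agent anyway.

The algorithm, shown in Table I, *claims* triangles as it proceeds. A diagonal is *open* if exactly one of its triangles has been claimed. Its left and right ends are taken facing the unclaimed triangle. A *hand* $\sigma\in\{+1,-1\}$ specifies one of these ends, and a *fresh coin* is an independent uniformly random hand. The parameters are a convex nondecreasing function $f:\mathbb R\to\mathbb R$ and an integer $m\ge n+2h-4$.

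**Table I: Handed Deployment Algorithm**

```
HANDED_DEPLOYMENT(p0, f, m)
 1: claim the star of p0;  i ← 0;  M ← 0
 2: for each side g opposite p0 in this star, counterclockwise
 3:    if g is open then CROSS(g, fresh coin)
 4:    while the stack is nonempty
 5:       pop (T, σ)
 6:       if T has two open sides then                       {fork}
 7:          CROSS(right side, fresh coin);  CROSS(left side, σ)
 8:       else if T has exactly one open side g' then        {passage}
 9:          a ← the hand whose end of T's entry side is not on g'
10:          if σ = a then
11:             M ← M+1;  with probability q_i set σ ← −σ
12:          i ← i+1;  CROSS(g', σ)

CROSS(g, σ)
 1: place an agent at the σ-end of g, unless one is there already
 2: claim the triangle T beyond g, with entry side g;  push (T, σ)
```

To specify the probabilities $q_i$, define
$$F_i(k)=\mathbb E f(2+k+B_{m-i})\quad(0\le i\le m),$$
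$$w_i(k)=F_{i+1}(k+1)-F_{i+1}(k)\quad(0\le i<m).$$
At a passage, with $M$ and $\sigma$ taking their values on line 5, let
$$\alpha=\mathbb E\big[w_{i+1}(M+1)\mathbf 1_{\sigma=a}\big],\qquad \beta=\mathbb E\big[w_{i+1}(M)\mathbf 1_{\sigma\ne a}\big],\qquad q_i=\frac{\alpha-\beta}{2\alpha}. \tag{1}$$
We set $q_i=0$ if $i+1=m$ or $\alpha=0$. The expectations are over all of the algorithm's earlier random choices. The sequence of popped triangles and the values of $a$ do not depend on those choices. The planner can therefore compute the joint law of $(M,\sigma)$, and hence $q_i$, from the triangles it has processed.

### A. Performance Analysis

**Lemma IV.1 (Agent Count).** *For any probabilities $q_i$, Table I is a one-pass algorithm which covers $\mathcal E$. If it processes $\ell$ passages, then $\ell\le m$ and, with $M$ at its final value,*
$$C\le 2+M+(m-\ell)/2 .$$

*Proof.* Every claimed triangle has an agent at a vertex and is known by Lemma II.1. New agents are placed at vertices of claimed triangles, so they are in view. At termination no diagonal is open, so every triangle has been claimed.

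A passage costs an agent only if $M$ increases. Consider a fork $xyz$ whose entry side has left end $x$ and right end $y$. If the hand is left, then $x$ is occupied and only the side $zy$ can need an agent. If the hand is right, then $y$ is occupied and only $z$ can need one. Thus a fork costs at most one agent.

Let the star of $p_0$ have $k$ triangles. The other triangles form a forest with $d\le k$ roots created on line 3, $j$ forks, and $j+d$ leaves. If $d=0$, then $C=1$ and $\ell=0$. Otherwise
$$\ell=t-k-2j-d\le m-2(j+d-1),$$
and $C\le1+d+j+M$ gives the claim. ∎

**Lemma IV.2 (Balance).** *The probabilities (1) lie in $[0,1/2]$, and $\mathbb E F_i(M)=F_0(0)$ between iterations of the while loop.*

*Proof.* We show by induction that, on line 5,
$$\mathbb E[\sigma\,w_i(M)]=0\qquad\text{whenever } i<m. \tag{2}$$
If the popped hand is a fresh coin, it has had no influence on $M$, so (2) holds. Every other record is popped immediately after it is pushed. At a fork, such a record inherits (2), because $i$, $M$, and $\sigma$ are unchanged.

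Consider a passage at which (2) holds, and let $M',\sigma'$ be the updated values. Since $F_i(k)=\tfrac12\big(F_{i+1}(k)+F_{i+1}(k+1)\big)$,
$$F_{i+1}(M')=F_i(M)+\tfrac12\,a\sigma\,w_i(M).$$
By (2), the expectation is preserved.

Suppose now that $i+1<m$. The assumptions on $f$ make $w_{i+1}$ nonnegative and nondecreasing, and $w_i(k)$ is the mean of $w_{i+1}(k)$ and $w_{i+1}(k+1)$. Therefore
$$\alpha\ \ge\ \mathbb E[w_i(M)\mathbf 1_{\sigma=a}]\ =\ \mathbb E[w_i(M)\mathbf 1_{\sigma\ne a}]\ \ge\ \beta\ \ge\ 0.$$
Hence $q_i\in[0,1/2]$, and
$$\mathbb E[\sigma' w_{i+1}(M')]=a\big((1-2q_i)\alpha-\beta\big)=0. \qquad ∎$$

**Theorem IV.3 (Properties of the Handed Deployment Algorithm).** *Suppose an integer $m\ge n+2h-4$ is known. Then*

*(i) for every convex nondecreasing $f$, the algorithm with parameters $f,m$ satisfies $\mathbb E f(C)\le\mathbb E f(2+B_m)$, and*

*(ii) for every integer $N$, a choice of $f$ depending only on $m$ and $N$ gives $\mathbb P(C>N)\le e\,\mathbb P(2+B_m>N)$.*

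*Proof.* Lemma IV.1 and Jensen's inequality give
$$f(C)\le f\big(2+M+(m-\ell)/2\big)\le F_\ell(M).$$
Statement (i) now follows from Lemma IV.2.

For (ii), the case $N\le1$ is trivial. So is $N\ge m+2$, because $M\le\ell\le m$ implies $C\le m+2$. In the remaining cases put
$$H(j)=\mathbb P(2+B_m\ge j),\qquad \theta=1-\frac{H(N+1)}{H(N)}\in(0,1),\qquad k=\lfloor1/\theta\rfloor .$$
Binomial tails are log-concave, so $H(j)\le H(N+1)(1-\theta)^{j-N-1}$ for all integers $j$. Take $f(x)=\max\{0,x-N-1+k\}$. Markov's inequality and (i) give
$$\mathbb P(C>N)\le\frac1k\sum_{j\ge N+2-k}H(j)\le\frac{H(N+1)}{k\theta(1-\theta)^{k-1}} .$$
The last denominator is increasing in $\theta$ on $[0,1/k]$. Since $1/(k+1)<\theta\le1/k$, it is at least $(k/(k+1))^k\ge1/e$. ∎

**Remark IV.4 (Unknown Size).** For $f(x)=\lambda^x$ with $\lambda>1$, equation (2) gives $\alpha=\lambda\beta$. We may then use the constant switching probability $(\lambda-1)/(2\lambda)$, since its value when $i+1=m$ plays no part in the proof. Without knowing $n$ or $h$, this rule achieves
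$$\mathbb E\lambda^C\le\lambda^2\Big(\frac{1+\lambda}2\Big)^{n+2h-4}.$$
Likewise, $f(x)=x$ gives $q_i=0$ and $\mathbb E C\le n/2+h$.

### B. Optimality without Holes

The following bound applies to all one-pass algorithms, including those which know $n$ and place agents away from vertices.

**Theorem IV.5 (Binomial Lower Bound).** *For every one-pass algorithm, every $n\ge4$, and every nondecreasing $f$,*
$$\sup\ \mathbb E f(C)\ \ge\ \mathbb E f(2+B_{n-4}),$$
*where the supremum is over simple polygons with $n$ vertices and their starting vertices.*

*Proof.* Consider a simple polygon $P$ with a distinguished strictly convex vertex $o$, its *tip*. Let $L_1,L_2$ be the lines of the edges at $o$. Within a small disk about $o$, prolong the edge in $L_i$ to a point $o'$, choose a point $u$ on the other edge, and attach the triangle $uoo'$. This *extension* $P_i$ loses the vertex $o$ and gains $u$ and the new tip $o'$. Every point which sees $o'$ lies in the cone at $o'$ spanned by $o$ and $u$. For fixed $o'$, these cones decrease to a ray in $L_i$ as $u\to o$.

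Begin with a triangle having a vertex $p_0\ne o$, and prolong the edge at $o$ which does not contain $p_0$. The result is a quadrilateral whose tip is hidden from $p_0$. Fix $\eta>0$. We construct a binary tree of extensions of depth $n-4$, rooted at this quadrilateral.

Run the algorithm on a polygon $P$ of the tree until an agent sees the tip or $n-2$ agents have been placed. This makes sense even if $P$ has fewer than $n$ vertices, because finitely many scans which miss the tip are consistent with an $n$-vertex polygon. Let $\tau(P)\ge2$ be the number of agents placed, and let $p^*$ be the last position. The union of the preceding visibility polygons is closed, contains $p^*$, and misses $o$. In particular $p^*\ne o$, so $p^*$ lies on at most one of $L_1,L_2$.

Choose a fixed disk about $o$ which misses $\mathcal V(p_0)$ and, with probability at least $1-\eta$, misses that entire union. Make both extensions inside this disk. For $P_i$, take $u$ so close to $o$ that $p^*$ lies in the cone but off $L_i$ with probability at most $\eta$.

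Now use the same random choices on $P$, $P_1$, and $P_2$. A sight line entering an attached triangle must meet $uo$. Hence, when the union misses the disk, the first $\tau(P)-1$ scans are unchanged, and so is $p^*$. Outside an event of probability at most $3\eta$, we obtain
$$\tau(P_i)\ge\min\big\{n-2,\ \tau(P)+\mathbf 1_{p^*\notin L_i}\big\},\qquad i=1,2. \tag{3}$$

Finally, follow a uniformly random path down the tree, independently of the algorithm. Call a step successful if it selects the least $i$ with $p^*\notin L_i$. Given the algorithm's random choices and the earlier steps, success has probability $1/2$. The number of successes therefore has the law of $B_{n-4}$. By (3), the cost on the final polygon is at least two plus this number, except with probability at most $3n\eta$. Some final polygon thus satisfies
$$\mathbb E f(C)\ge\mathbb E f(2+B_{n-4})-3n\eta\,\big(f(n-2)-f(1)\big).$$
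Letting $\eta\to0$ completes the proof. ∎

**Theorem IV.6 (Minimax Cost without Holes).** *Fix $n\ge4$. Take infima over one-pass algorithms which know $n$, and suprema over simple polygons with $n$ vertices and their starting vertices. Then*

*(i) for every convex nondecreasing $f$,*
$$\inf\sup\ \mathbb E f(C)=\mathbb E f(2+B_{n-4}),$$
*and in particular $\inf\sup\mathbb E C=n/2$;*

*(ii) for every integer $N$,*
$$\mathbb P(2+B_{n-4}>N)\ \le\ \inf\sup\ \mathbb P(C>N)\ \le\ e\,\mathbb P(2+B_{n-4}>N);$$

*(iii) for deterministic algorithms, $\inf\sup C=n-2$.*

*Proof.* Statements (i) and (ii) combine Theorem IV.3 for $m=n-4$ with Theorem IV.5, using $f=\mathbf 1_{x>N}$ for the lower bound in (ii). Taking $N=n-3$ shows that every deterministic algorithm has cost at least $n-2$ on some polygon. Conversely, Table I with all hands fixed has cost at most $n-2$ by Lemma IV.1. ∎

By (iii), the incremental partition algorithm of [1] is already optimal among deterministic one-pass algorithms when $h=0$. By (ii), tolerating any fixed failure probability in $(0,1/2)$ reduces the necessary team size from $n-2$ to $n/2+\Theta(\sqrt n)$.

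## V. Two-Team Deployment Algorithm

The bound in Remark IV.4 charges one agent per hole. We now reduce this charge by using the fact that a corridor around a hole can be seen into from both ends.

Imagine two teams, red and blue, which deploy in separate copies of $\mathcal E$. They share their random choices but not their scans. A *mark* records that a team has an agent at a vertex, and repeating a mark costs nothing. We will bound the total number of marks. The real agents then follow one team, selected by a fair coin.

### A. Team Behavior

A diagonal is *ready* if one end has a red mark and the other has a blue mark. The algorithm is recursive. A call receives a component $K$ of the unexplored triangles, together with a ready *entry side* $xy$ between an explored triangle and a triangle $J=xyz$ of $K$. Here $x$ is red and $y$ is blue. A *wall* is a side, other than $xy$, which belongs to exactly one triangle of $K$.

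The call performs one *step*: it makes some marks and declares a connected set $W\subset K$ containing $J$ explored. The sides between $W$ and $K\setminus W$ are its *exits*, and they are processed in a specified order. If the triangle beyond an exit is still unexplored, the exit is *used*: we make it ready with as few marks as possible and recurse. Otherwise the exit is *closed*. Closed exits are analogous to the phantom walls of [1]. Each recursive call explores its whole component, so exactly the first exit into each component of $K\setminus W$ is used.

To begin, both teams mark $p_0$, declare its star explored, and process its exits. All unspecified choices follow a fixed rule.

A *fan* around a vertex is a maximal subpath of its star within $K$. For a vertex $v$ of $J$, let $F(v)$ be the fan containing $J$. Each end of a fan is bounded by a side incident to its center. That side is a wall unless it is the entry side.

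Suppose $J$ has two neighbors in $K$, namely $T=xzs$ and $T'=yzs'$. We call $T$

- *short* if $xs$ is a wall,
- *long* if $zs$ is a wall and $xs$ is not, and
- *forked* if neither is a wall.

We classify $T'$ in the same way, with $y$ in place of $x$. The teams draw $c$ uniformly from $\{1,2,3\}$ and apply the following rule.

> Red marks $y$ if $c=1$ and $T$ is long, and otherwise marks $z$. Blue marks $x$ if $c=2$ and $T'$ is long, and otherwise marks $z$.

The *pivot* $v$ is $y$ if red chose $y$, is $x$ if blue chose $x$, and is $z$ otherwise. It carries both colors, and all sides of $J$ are now ready.

Table II completes the step. It uses the following notation wherever the triangles concerned belong to $K$.

- For $v\in\{x,z\}$, the triangle across $vs$ from $T$ is $vss_1$. The triangle across $zs'$ from $T'$ is $zs's_1'$.
- When $T$ is forked and $T'$ is long, $v\in\{x,z\}$. The other of these two vertices is $v'$, which is red. We put $W_0=F(v)\cup\{T'\}$.
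- The triangle across $v's$ from $T$ is $U=v'su$, and the triangle across $su$ from $U$ is $U_1=suu_1$. The fan around $s$ containing $T$ is $F(s)$.

**Table II: Steps of the Two-Team Deployment Algorithm**

| Row | Situation | Further marks | $W$ | First exits, in order |
|---|---|---|---|---|
| 1 | $J$ has at most one neighbor in $K$ | none | $\{J\}$ | any |
| 2 | $T$ or $T'$ is short, or both are long; $v=z$ | none | $F(z)$ | $xs,\ ys'$ |
| 3 | as in row 2, but $v=y$ | none | $F(y)$ | $xz,\ zs'$ |
| 4 | both are forked | none | $F(z)$ | $xs,\ ss_1,\ ys',\ s's_1'$ or $ys',\ s's_1',\ xs,\ ss_1$, by a fair coin |
| 5 | $T$ is forked and $T'$ is long | blue $s$, then as below | | |
| 5a | $ss_1$ or $su$ is a wall | none | $W_0$ | $v's,\ ss_1,\ ys'$ |
| 5b | otherwise, if $v'u$ is a wall | red $s$ | $W_0\cup F(s)$ | $ys'$ |
| 5c | otherwise, with probability $2/3$ | red $s$ | $W_0\cup F(s)$ | $v'u,\ uu_1,\ ys'$ |
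| 5d | the remaining probability $1/3$ | none | $W_0$ | $v's,\ ss_1,\ ys'$ |

Listed sides which are not exits are skipped. The omitted situations follow by exchanging the colors.

After row 5d, the call entered through $v's$ performs a *special step* in place of its usual one. Both teams mark $u$. They explore $U$ and the part of the fan around $u$ which lies beyond $su$. The first exits are $v'u$ and $su_1$, in that order.

**Lemma V.1 (Independent Execution).** *Each team can determine its marks from its own scans and the shared random choices. Its marks form a one-pass deployment which covers $\mathcal E$.*

*Proof.* Assume inductively that both teams know the explored triangles, the marks, and the pending exits. They need not know all of $K$. A side of a known triangle of $K$, other than the entry side, is a wall exactly when it lies on $\partial\mathcal E$ or on an explored triangle.

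By Lemma II.1, red knows $J$ and $T$ from $x$, and blue knows $J$ and $T'$ from $y$. Each can therefore apply the pivot rule. Afterwards both know $T$, $T'$, and $F(v)$, and each can infer the other's mark. In row 5, red knows $U$ from $v'$, and blue learns it from $s$. Every further fan is centered at a vertex with both colors.

Thus both teams know the whole step. Each mark is made at a vertex of a triangle already seen by that team, and each explored triangle has a mark of each color. ∎

### B. Performance Analysis

For $X\subset G$, let $\gamma(X)$ be its cycle rank, that is, edges minus vertices plus components. Let $E_X$ be its edge set, and define
$$\Phi(X)=2|X|-|E_X|+\gamma(X)/3 .$$
This quantity is additive over components.

Consider a step in which $W$ has $b$ walls and $d$ exits, and put $\rho=\gamma(K)-\gamma(K\setminus W)$. Counting sides gives $3|W|=1+b+d+2|E_W|$. Consequently
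$$\Phi(K)-\Phi(K\setminus W)=b+\gamma(W)+\rho/3,\qquad \rho=\gamma(W)+\#\{\text{closed exits}\}. \tag{4}$$
Note that $\rho$ cannot decrease when $W$ is enlarged.

The *worth* of a used exit is $2$ minus the number of marks needed to make it ready. It is at least $1$ if an end is already marked. Define the *credit* of a step to be $b+\gamma(W)$ plus the worths of its used exits. If the step makes $\mu$ marks before processing exits, its *surplus* is
$$S=\text{credit}+\rho/3-\mu-2. \tag{5}$$
By (4) and induction, the number of marks made in a call on $K$, including its recursive calls, equals
$$\Phi(K)-2-\sum S, \tag{6}$$
where the sum is over all steps in these calls.

When $W$ is a path, (5) takes a convenient form. Give each wall the *value* $1$, each closed exit the value $1/3$, and each used exit its worth. Then $S$ is the sum of the values minus $\mu+2$.

**Lemma V.2 (Nonnegative Surplus).** *Conditioned on the earlier steps, each step has nonnegative expected surplus. Here row 5d is counted together with its special step.*

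*Proof.* We go through Table II.

*Row 1.* Here $\mu=0$. Each of the two other sides of $J$ is a wall or a used exit with a marked end, so $S\ge0$.

*Rows 2 and 3.* Here $\mu\le2$. Let $\kappa=\gamma(K)-\gamma(K\setminus\{J\})\in\{0,1\}$, so that $\rho\ge\kappa$.

If $v=z$, the fan has two end walls. When $T$ or $T'$ is short, one of $xs,ys'$ is a wall and the other is a wall or is used. The credit is then at least $4$, so $S\ge\kappa/3$. When both are long, $xs$ is used, and $ys'$ is also used if $\kappa=0$. Hence $S\ge-2\kappa/3$.

If $v=y$, the fan has an end wall and $xz$ has worth $2$. When $T'$ is long, $zs'$ is another wall, so $S\ge\kappa/3$. When $T'$ is short, $zs'$ is a wall or is used unless $\kappa=1$. Hence $S\ge-2\kappa/3$. The case $v=x$ is symmetric.

For each pair of types, the bound $-2\kappa/3$ is needed with probability at most $1/3$. Therefore $\mathbb E S\ge0$.

*Row 4.* The fan has two end walls and $\mu\le2$. Thus $S$ is at least the sum of the values of the four listed sides, minus $2$. Consider the first order. The exit $xs$ is used, and afterwards $ss_1$ has a marked end.

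If $xs$ and $ys'$ lead to different components, then $ss_1$ and $ys'$ are not both closed. Hence $S\ge1/3$, and the same holds for the second order.

Otherwise they lead to one component. Let $a$ and $a'$ indicate whether $ss_1$ and $s's_1'$, respectively, are exits into that component. The two orders give
$$S\ge\frac{1-2a+a'}3\qquad\text{and}\qquad S\ge\frac{1-2a'+a}3 .$$
The mean of these bounds is nonnegative.

*Row 5, preliminaries.* The pivot is $z$ with probability $2/3$ and $x$ with probability $1/3$. In both cases $W_0$ is an induced path. For $v=x$, this holds because a triangle of $F(x)$ adjacent to $T'$ along $ys'$ would have the side $xy$. The path has at least two walls, neither incident to $s$: the side $zs'$ and the end wall of $F(v)$ beyond $T$.

The triangles of $W_0$ containing $s$ form a path starting at $T$, and so do those containing $v'$. Since stars are induced paths, neither $su$ nor $v'u$ is a side of $W_0$.

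Let $Q$ be the component of $K\setminus W_0$ containing $U$. Put $\zeta=1$ if both $ss_1$ and $ys'$ lead into $Q$, and $\zeta=0$ otherwise. For a step with $W=W_0$ we have $\mu\le3$, and $v's$ has worth $2$. Both $ss_1$ and $ys'$ have marked ends, and both are closed only if $\zeta=1$. Such a step therefore has surplus
$$S_0\ge(1-2\zeta)/3. \tag{7}$$

*Row 5b.* There are five distinct walls: the two just named, the two end walls of $F(s)$, and $v'u$. The side $ys'$ is either a used exit or lies inside $W$. In the latter case $\gamma(W)\ge1$. The credit is thus at least $6$, and $\mu\le4$, so $S\ge0$.

*Rows 5c and 5d.* Let $U_2$ be the triangle across $v'u$ from $U$. Both $U_1$ and $U_2$ lie in $Q$. For $w\in\{s,u\}$, put $\chi_w=1$ if the side $wu_1$ leads into the component of $Q\setminus\{U,U_1\}$ containing $U_2$, and $\chi_w=0$ otherwise. Then
$$\gamma(Q)-\gamma(Q\setminus\{U,U_1\})\ge\chi_s+\chi_u. \tag{8}$$

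The special step has $\mu\le2$, an end wall, and the ready exit $v'u$. If $\chi_s=0$, then $su_1$ is a wall or a used exit with a marked end. The credit is therefore at least $4-\chi_s$. By (7) and (8), row 5d and its special step have total surplus at least
$$\frac{1-2\zeta+\chi_u-2\chi_s}{3}. \tag{9}$$

In row 5c we have $\mu\le4$. The two walls of $W_0$, the two end walls of $F(s)$, and the used exit $v'u$ give credit $5$.

If $\chi_u=0$, the side $uu_1$ gives one more unit of credit. Indeed, it is a wall, or it is shared with $W_0$ and creates a cycle in $W$, or it is a used exit. In the last case $u$ has already been marked in making $v'u$ ready.

Next let $\rho_0=\gamma(K)-\gamma(K\setminus W_0)$. Then $\rho_0\ge2\zeta$, and $\rho\ge\rho_0+\chi_s+\chi_u$ by (8). If $\rho_0=0$, then $ys'$ is the only exit of $W_0$ into its component. That component misses $F(s)$, so $ys'$ is used and gives a further unit of credit. In every case, this possible unit and $\rho_0/3$ add up to at least $(1+\zeta)/3$. Hence row 5c has
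$$S\ge5+(1-\chi_u)+\frac{\chi_s+\chi_u}3+\frac{1+\zeta}3-6=\frac{1+\zeta+\chi_s-2\chi_u}{3}. \tag{10}$$
Weighting (9) by $1/3$ and (10) by $2/3$ gives $(1-\chi_u)/3\ge0$.

*Row 5a.* We have shown that the expected surplus, given the pivot, is nonnegative unless that pivot leads to row 5a with $\zeta=1$. Suppose a pivot $v$ does so. Its surplus is at least $-1/3$ by (7).

Since $ss_1$ is an exit, $su$ must be a wall. Also $\zeta=1$ implies that $K\setminus\{J,T\}$ is connected. The pair $\{J,T\}$ has three exits, so its removal lowers the cycle rank by $2$.

Now consider the outcome in which the pivot is $v'$. The role of $ss_1$ is played by the wall $su$, so row 5a applies again. This time there are three walls and an exit of worth $2$, and $\rho\ge2$. Hence $S\ge2/3$. This outcome has probability at least $1/3$, so
$$\mathbb E S\ge\tfrac23\big(-\tfrac13\big)+\tfrac13\cdot\tfrac23=0. \qquad ∎$$

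**Theorem V.3 (One-Pass Deployment with Holes).** *There is a randomized one-pass algorithm, requiring no knowledge of $n$ or $h$, which places agents only at vertices, always covers $\mathcal E$, and satisfies*
$$\mathbb E C\le\frac n2+\frac{2h}3 .$$

*Proof.* Run the two-team algorithm. Identity (4) applies to the star $W$ of $p_0$ in $G$ if we regard one boundary edge at $p_0$ as the entry side. The other boundary edge at $p_0$ is a wall, so $\Phi(G\setminus W)\le\Phi(G)-1$.

Entering a component $K$ of $G\setminus W$ takes at most two marks. By (6) and Lemma V.2, the call on $K$ takes at most $\Phi(K)-2$ further marks in expectation. Including the two marks at $p_0$, the expected total is at most
$$\Phi(G)+1=2t-(t+h-1)+\frac h3+1=n+\frac{4h}3 .$$
By Lemma V.1 the real agents may follow either team. An independent fair choice of team halves this expectation. ∎

## VI. Conclusion

We asked whether the second pass in the deployment of Obermeyer, Ganguli, and Bullo can be avoided. In simple polygons, deterministic one-pass algorithms need $n-2$ agents in the worst case. If the environment is fixed in advance, randomization lowers the expected number to $n/2$. For known $n$, the law $2+B_{n-4}$ gives the exact minimax value of every convex nondecreasing cost, and it gives the minimax failure probability within a factor $e$. With $h$ holes, $n/2+2h/3$ agents suffice in expectation.

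Our lower bound concerns only environments without holes, and the best coefficient of $h$ remains open. It would also be of interest to close the factor $e$ in Theorem IV.6(ii), and to emulate these algorithms with asynchronous agents of small memory.
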